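## BLOCK GRADIENT METHODS CAN DIVERGE FOR CLOSED LINEAR OPERATORS WITH NONCLOSED RANGE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For one right-hand side, steepest descent and conjugate gradients in graph topology converge for every closed linear operator whenever a least-squares solution exists. We show that this fails for the block methods with two right-hand sides. In complex Hilbert spaces, block conjugate gradients converge for all solvable data if and only if the range is closed. For every operator with nonclosed range, the iterates can tend to infinity at any prescribed speed. The iterates of block steepest descent can also tend to infinity, provided that the spectrum of the normal operator meets $[t^\kappa,t]$ for some $\kappa>1$ and all small $t>0$. The data are exact, so no stopping rule restores convergence.

2020 *Mathematics Subject Classification.* 47A52, 65J10, 65J20, 65F10.

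*Key words and phrases.* Graph topology, block steepest descent, block conjugate gradients, closed range, least-squares solution, regularization.

**1. Introduction.** Lee and Nashed [8] proved that steepest descent in graph topology converges for any closed linear operator with closed range, and regarded this as a universality property of the method. Even the closed range can be dispensed with. Results for bounded operators show that the existence of a least-squares solution suffices, both for steepest descent [6, 9] and for conjugate gradients [4, Chapter 7]. Suitably stopped, conjugate gradients are also a regularization method of optimal order [10]. For unbounded operators in the original norm, see [3].

When several equations have the same operator, it is customary to let them share their search directions. This gives the block methods [7, 11], whose search spaces are also used for discretized ill-posed problems [2]. A block step reduces each residual at least as much as a separate step would. One might therefore expect the block methods to be universal as well.

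We prove that they are not. Closed range is *necessary and sufficient* for block conjugate gradients to converge for all solvable data (Theorem 2.4). Block steepest descent, although it minimizes over only two directions at a time, can diverge for every operator whose normal operator satisfies the spectral condition (G) of §3 (Theorem 4.1). This includes compact operators with polynomially or exponentially decaying singular values, and differentiation on the line.

The closest earlier results known to us are those of Seidman [12] and of Spies and Temperini [13]. They show that least-squares projection can diverge, even arbitrarily fast, on specially chosen subspaces. Here the subspaces are generated by the method from the data, and the operator is given in advance.

The following notation is used throughout. Let $H_1,H_2$ be complex Hilbert spaces and let $M\subset H_1\oplus H_2$ be a closed linear operator, possibly unbounded and nondensely defined. Let $Y$ be $\operatorname{Dom}M$ with the graph inner product. Norms and inner products of elements of $Y$ are those of $Y$ unless marked otherwise. Let $M_*$ be the adjoint of $M:Y\to H_2$, and put
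$$B:=M_*M.$$
Then $0\le B\le I$ and $\operatorname{Null}B=\operatorname{Null}M$. The range of $M$ is closed if and only if $0$ is not an accumulation point of $\operatorname{Spec}B$.

Call $g\in H_2$ *solvable* if $Mx=g$ has a least-squares solution. The one of least norm, $f=M^\#g$, is the solution of $Bf=M_*g$ in $(\operatorname{Null}B)^\perp$ [8, Propositions 3.2, 3.3]. If $e=f-x$, then $\|Mx-g\|^2$ differs from $\langle Be,e\rangle$ by a constant, and the gradient $M_*(Mx-g)$ equals $-Be$.

Let $g_1,\dots,g_p$ be solvable, and put $f_i=M^\#g_i$, $x_0^i=0$, $e_n^i=f_i-x_n^i$. In *block steepest descent*, $x_{n+1}^i$ minimizes $\|Mx-g_i\|$ over
$$x_n^i+\operatorname{span}\{Be_n^1,\dots,Be_n^p\}.$$
In *block conjugate gradients*, $x_n^i$ minimizes it over
$$\mathcal K_n:=\operatorname{span}\{B^jf_l\mid 1\le j\le n,\ 1\le l\le p\}.$$
The minimizers are unique, since $M$ is one-to-one on $\operatorname{Range}B$. For $p=1$ the first method is that of [8]. For both methods $\|Me_n^i\|\le\|Mf_i\|$, and hence
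$$\|x_n^i\|_{H_1}\ge\|e_n^i\|-2\|f_i\|.\tag{1.1}$$

**2. Block conjugate gradients in graph topology.** We first record when convergence does hold. The proof of [II] uses the known device of block residual smoothing (see [5]).

**PROPOSITION 2.1.** *Let $g_1,\dots,g_p$ be solvable.*

[I] *If $\operatorname{Range}M$ is closed, then $x_n^i\to f_i$ in $Y$ for both methods.*

[II] *For block conjugate gradients, let $E_n=(e_n^1,\dots,e_n^p):\mathbb C^p\to Y$. Suppose that each $ME_n$ is one-to-one, and let $\chi_n$ be the ratio of its largest to its smallest singular value. Then $\|E_n\|=o(\chi_n)$.*

PROOF. [I] There is $\theta>0$ such that $B\ge\theta I$ on $(\operatorname{Null}B)^\perp$, which contains all errors. Compare with the admissible errors $(I-B)e_{n-1}^i$ and $(I-B)^nf_i$, respectively. This gives $\theta\|e_n^i\|^2\le\langle Be_n^i,e_n^i\rangle\le(1-\theta)^{2n}\|f_i\|^2$.

[II] Let $Z_j$ be the orthogonal projection of $E_0$ onto $\mathcal K_j^\perp$. Then $Z_j\to0$, because $(I-B)^jE_0\to0$. Since $BZ_i$ has range in $\mathcal K_{i+1}$, we have $Z_i^*BZ_j=0$ for $i<j$. Put
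$$D_j=Z_j^*BZ_j\ge E_j^*BE_j>0,\qquad \Sigma_n=\sum_{j=0}^nD_j^{-1}.$$
The maps $Z_{j-1}-Z_j$, $1\le j\le n$, are one-to-one and have orthogonal ranges in $\mathcal K_n$. These ranges therefore span $\mathcal K_n$.

The block $E=\sum_{j=0}^nZ_jD_j^{-1}\Sigma_n^{-1}$ equals $E_0$ modulo $\mathcal K_n$, and $Z_j^*BE=\Sigma_n^{-1}$ for all $j\le n$. Thus $BE$ is orthogonal to $\mathcal K_n$. It follows that $E=E_n$ and $E_n^*BE_n=\Sigma_n^{-1}\to0$. Summation by parts gives the orthogonal expansion
$$E_n=Z_n+\sum_{j=1}^n(Z_{j-1}-Z_j)\Sigma_{j-1}\Sigma_n^{-1}.$$
Since $0\le\Sigma_{j-1}\le\Sigma_n$, we have $\|\Sigma_{j-1}\Sigma_n^{-1}\|\le\|\Sigma_n^{1/2}\|\,\|\Sigma_n^{-1/2}\|=\chi_n$. For fixed $j$ this matrix tends to zero. The assertion follows by dominated convergence in the Hilbert–Schmidt norm. $\square$

Now let $f\in(\operatorname{Null}B)^\perp$ be a vector whose spectral measure $\mu$ for $B$ satisfies
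$$0\in\operatorname{supp}\mu.\tag{2.1}$$
Such vectors exist precisely when $\operatorname{Range}M$ is not closed. As $\mu(\{0\})=0$, the support of $\mu$ is infinite. We identify the closed span $\mathcal C(f)$ of $f,Bf,B^2f,\dots$ with $L^2(\mu)$, so that $f$ is the function $1$ and $B$ is multiplication by $\lambda$. The *degree* of a rational function is the number of its poles on the Riemann sphere, counted with multiplicity.

**LEMMA 2.2.** *Let $\rho=s/q$, in lowest terms, have degree $n\ge1$ and no poles in $[0,1]$, and let $q(0)=1$. For $f_1=f$, $f_2=\rho(B)f$, we have $\dim\mathcal K_n=2n$ and*
$$e_n^1=\pi/q,\qquad e_n^2=\rho(0)\,\pi/q,$$
*where $\pi$ minimizes $\int\lambda|\pi/q|^2d\mu$ among polynomials of degree at most $2n$ with $\pi(0)=1$.*

PROOF. The polynomials $s,q$ are coprime and the larger of their degrees is $n$. Hence $(a,b)\mapsto aq+bs$ is one-to-one on pairs of polynomials of degree less than $n$. Its image is thus the space of all polynomials of degree less than $2n$, and
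$$\mathcal K_n=\{\lambda r/q\mid\deg r<2n\}.$$
So $1-\mathcal K_n$ and $\rho-\mathcal K_n$ consist of the functions $\pi/q$ with $\deg\pi\le2n$ and with $\pi(0)=1$ and $\pi(0)=\rho(0)$, respectively. $\square$

The error $e_n^1$ thus depends on the poles of $\rho$ but not on their residues, however small these are. One new pole can make it large.

**LEMMA 2.3.** *Let $q$ be a polynomial without zeros in $[0,1]$, with $q(0)=1$, and let $n\ge1$, $A>0$. There is a nonreal $z$ with $q(z)\ne0$ such that the minimizer $\pi$ of Lemma 2.2 for the denominator $q_z=q\cdot(1-\lambda/z)$ satisfies $\|\pi/q_z\|_{L^2(\mu)}>A$.*

PROOF. Put $V(z)=\int|1-\lambda/z|^{-2}d\mu$. By dominated convergence, $V(x+ix)\to0$ as $x\downarrow0$.

By (2.1), there are compact intervals of positive measure in $(0,1]$ arbitrarily near $0$. Bisect such an interval repeatedly, keeping a half of larger measure. This yields a point $x$ with $\limsup_{y\downarrow0}\mu([x-y,x+y])/y>0$, so that $V(x+iy)$ is unbounded as $y\downarrow0$. By continuity there is a sequence of nonreal $z\to0$ with $V(z)=4A^2$. We let $z$ run through this sequence. Constants below do not depend on $z$.

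For $\lambda>2|z|$ we have $|1-\lambda/z|\ge\lambda/(2|z|)$. Hence
$$\int_{[0,2|z|]}|1-\lambda/z|^{-2}d\mu\to4A^2,\qquad\int\lambda|q_z|^{-2}d\mu\le C|z|.$$
Also $|q_z|\le C/|z|$ on $[0,1]$. Comparing $\pi$ with the polynomial $1$, we obtain
$$|z|^2\int\lambda|\pi|^2d\mu\le C\int\lambda|\pi/q_z|^2d\mu\le C|z|.$$
All norms on the polynomials of degree at most $2n$ are equivalent, so $\max_{[0,1]}|\pi'|\le C|z|^{-1/2}$. Therefore $\pi/q\to1$ uniformly on $[0,2|z|]$, and $\liminf\|\pi/q_z\|^2\ge4A^2$. $\square$

We now add poles one at a time, much as spurious poles are placed successively in divergence examples for Padé approximants [14].

**THEOREM 2.4.** *Let $M\subset H_1\oplus H_2$ be a closed linear operator, and consider block conjugate gradients.*

[I] *Let $f\in(\operatorname{Null}M)^\perp$ satisfy (2.1), and let $g_1=Mf$.*

(i) *Let $\rho_d$ be a polynomial of degree $d\ge0$ with $\rho_d(0)\ne0$. Let $\varepsilon>0$, and let $\{A_n\}$ be any positive sequence. There is $\rho\in C[0,1]$ with $\max|\rho-\rho_d|\le\varepsilon$ such that, for $g_2=M\rho(B)f$,*
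$$\dim\mathcal K_n=2n,\qquad\|x_n^1\|_{H_1}>A_n,\qquad\|x_n^2\|_{H_1}>A_n\qquad\text{for all }n>d.$$

(ii) *For all $f_2$ in a dense $G_\delta$ subset of $\mathcal C(f)$, both sequences generated by $g_1$ and $g_2=Mf_2$ are unbounded in $H_1$.*

[II] *The following statements are equivalent:*

(a) *$\operatorname{Range}M$ is closed.*

(b) *For every finite family of solvable data, $x_n^i\to M^\#g_i$ in graph topology.*

(c) *For all $g_1,g_2\in\operatorname{Range}M$, some subsequence of $\{x_n^1\}$ is bounded in $H_1$.*

PROOF. [I] We may assume $\varepsilon<|\rho_d(0)|/2$. The condition $\dim\mathcal K_n=2n$ is open in $f_2\in Y$, and where it holds the $n$th iterates depend continuously on $f_2$. So the three conditions displayed in (i) define, for each $n$, an open set $\mathcal O_n$ of functions $\rho\in C[0,1]$.

Let $\mathcal B_d$ be the closed ball of radius $\varepsilon$ about $\rho_d$. Suppose that we have a closed ball $\mathcal B_{n-1}\subset\mathcal B_d$ whose center $\rho_{n-1}$ is rational of degree $n-1$, with denominator $q$, $q(0)=1$. Take $z$ from Lemma 2.3 and put
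$$\rho_n=\rho_{n-1}+t(1-\lambda/z)^{-1},$$
where $t\ne0$ is so small that $\rho_n$ is interior to $\mathcal B_{n-1}$. Then $\rho_n$ has degree $n$ and denominator $q_z$. By Lemma 2.2, the two errors at step $n$ have norms greater than $A$ and $A|\rho_d(0)|/2$.

If $A$ was taken large enough, (1.1) gives $\rho_n\in\mathcal O_n$. Choose a closed ball $\mathcal B_n\subset\mathcal B_{n-1}\cap\mathcal O_n$ about $\rho_n$, of positive radius at most $1/n$. The common point of these balls proves (i).

For each $N$, consider the set of $f_2\in\mathcal C(f)$ such that, for some $n$, $\dim\mathcal K_n=2n$ and both $n$th iterates have $H_1$-norm greater than $N$. This set is open, and it is dense by (i). Baire's theorem gives (ii).

[II] Proposition 2.1 shows that (a) implies (b), and (b) clearly implies (c). If (a) fails, then (i) with $\rho_0=1$ and $A_n=n$ contradicts (c). $\square$

REMARKS. (i) If $M$ is compact, (2.1) says only that $f$ is not a finite combination of singular vectors. If the singular values are simple and no coefficient of $f$ vanishes, then $\mathcal C(f)=(\operatorname{Null}M)^\perp$. In that case a generic second equation destroys the convergence for the first.

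(ii) No source condition helps. The vector $f$ may be taken in $\operatorname{Range}\varphi(B)$ for any bounded Borel function $\varphi$ that is positive on $(0,1]$, and $\rho(B)f$ then lies in the same range.

**3. Transfer of error by block steepest descent.** In this section and the next we assume:

(G) *There is $\kappa>1$ such that $\operatorname{Spec}B$ meets $[t^\kappa,t]$ for all sufficiently small $t>0$.*

This holds if $\operatorname{Spec}B$ contains an interval $[0,t_0]$. It also holds if $M$ is compact of infinite rank and its singular values satisfy $s_{j+1}\ge s_j^{K}$ for some $K$ and all large $j$.

The plan is as follows. The plane of the two gradients will zigzag, as a single gradient does in Akaike's theorem [1]. On the lower part of the spectrum, two steps then act like one step with a fixed $2\times2$ matrix as step length. This moves the error from one narrow spectral band to a much lower one and magnifies it. A third band then replaces the first in the plane, and the process repeats.

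The replacement is governed by a differential equation. Below, $a,b,c$ are real row vectors of length two, and $S_0=\operatorname{diag}(\sigma,1)$.

**LEMMA 3.1.** *The system*
$$\dot a=-(1-|a|^2)\,aS_0,\qquad\dot b=(ba^*)\,aS_0,\qquad\dot c=(ca^*)\,aS_0\tag{3.1}$$
*preserves the set $\mathcal V=\{a^*a+b^*b+c^*c=I\}$. If $\sigma>0$ is small enough, every solution in $\mathcal V$ with $|a(0)|<1$ and $|c(0)|\le\sigma$ satisfies the following for all $t\ge0$.*

(i) *If $|a_2(0)|\le2\sigma^{2/3}$, then $|c_2(t)|\le1/4$.*

(ii) *If $|a_2(0)|\ge1/20$, then $|c_1(t)|\le\sigma^{2/3}/4$.*

PROOF. The matrix $X=a^*a+b^*b+c^*c-I$ satisfies $\dot X=Xa^*aS_0+S_0a^*aX$, which proves the invariance. On $\mathcal V$ we have $|c|\le1$ and $(ca^*)^2\le1-|a|^2$. In the time $s$ defined by $ds=(1-|a|^2)dt$,
$$a=(a_1(0)e^{-\sigma s},\,a_2(0)e^{-s}),\qquad\frac{dc}{ds}=\frac{ca^*}{1-|a|^2}\,(\sigma a_1,\,a_2).$$
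The constants in the rest of this proof are absolute.

(i) Since $1-|a|^2\ge1-e^{-2\sigma s}$,
$$|c_2|\le\sigma+2\sigma^{2/3}\int_0^\infty e^{-s}(1-e^{-2\sigma s})^{-1/2}ds=O(\sigma^{1/6}).$$

(ii) Here $1-|a|^2\ge(1-e^{-2s})/400$. Thus $|dc_1/ds|\le20\sigma(1-e^{-2s})^{-1/2}$, and $c_1=O(\sigma)$ for $s\le1$. For $s\ge1$,
$$|dc_1/ds|\le C\sigma\,(e^{-2\sigma s}|c_1|+e^{-s}).$$
Gronwall's inequality gives $c_1=O(\sigma)$ for all $s$. $\square$

Fix such a $\sigma\le10^{-6}$. We next choose the subspace in which the iteration takes place.

In *Case A*, $B$ has orthonormal eigenvectors $w_1,w_2$ with eigenvalues $d_1,d_2>0$. Otherwise, in *Case B*, its spectrum has a nonisolated point $d>0$, and we put $d_1=d_2=d$. Let $F_0=\operatorname{diag}(d_1,d_2)$. Choose a positive diagonal matrix $\tau_0$ such that $F_0^{-1}(\tau_0+\tau_0^{-1})^2$ is a multiple of $S_0$. Multiplying $B$ by a positive number changes neither the iteration nor the validity of (G), so we may assume
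$$F_0^{-1}(\tau_0+\tau_0^{-1})^2=S_0.\tag{3.2}$$

From now on $C$ and the constants in $O(\cdot)$ depend only on $\sigma,F_0,\tau_0$. We choose positive numbers $\varepsilon$, $\delta$ and $\lambda_1\in\operatorname{Spec}B$ in this order, each sufficiently small in terms of $\kappa$ and the preceding choices. In Case B, let $w_1,w_2$ be unit vectors with disjoint spectral supports in $[d-\delta^2,d+\delta^2]$.

By (G), choose $\lambda_{k+1}\in\operatorname{Spec}B\cap[\lambda_k^{4\kappa},\lambda_k^4]$. Put
$$\eta_k=\exp(-\lambda_k^{-1/2}),\qquad n_1=0,\qquad n_{k+1}=\lceil\lambda_k^{-7/4}\rceil,$$
and let $J_k$ be the interval $|\lambda-\lambda_k|\le\exp(-\lambda_k^{-2})$. Since $n_k\le2\lambda_k^{-7/16}$, we have, for all $k$ and for each of the constants $C$ that occur,
$$C^{n_k+1}\le\eta_k^{-1/20},\qquad\eta_k^{1/20}\le\lambda_{k+2}^8.\tag{3.3}$$

Let $u_k$ be a unit vector whose spectral measure $\mu_k$ is carried by $J_k$. Let $W$ and $U$ be the closed *real* spans of the vectors $B^jw_i$ and $B^ju_k$ ($j\ge0$), respectively. The inner product is real on $W\oplus U$, so errors that start there remain there. We identify $U$ with the real space $L^2(\sum\mu_k)$. A map $Q:\mathbb R^2\to U$ is then a row-valued function $q(\lambda)$. Maps from $\mathbb R^2$ to $Y$ carry the Hilbert–Schmidt norm, and $2\times2$ matrices the operator norm.

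A *state* is a triple $(P,Q,\tau)$, where $P:\mathbb R^2\to W$ and $Q:\mathbb R^2\to U$ are isometries and $\tau$ is an invertible matrix. It represents the plane of gradients $\operatorname{Range}R$, where $R=P+Q\tau$. An error $e$ with $Be=Rw$ is represented by the column $\gamma=\tau w$. Its component in $U$ is
$$\xi(\lambda)=q(\lambda)\gamma/\lambda.$$
Call the state *admissible* if $\|\tau-\tau_0\|\le\delta$ and, in Case A, $P=(w_1,w_2)$.

We compute one step, for $\tau$ near $\tau_0$ or $-\tau_0^{-1}$. Put
$$F=P^*BP,\quad G=Q^*BQ,\quad N_P=BP-PF,\quad N_Q=BQ-QG,\quad\omega=\|BQ\|.$$
Then $F=F_0+O(\delta^2)$ and $\|G\|,\|N_Q\|\le\omega\le3\lambda_1$. The new error is $e'=e-R\Xi w$, where $\Xi=(F+\tau^*G\tau)^{-1}(I+\tau^*\tau)$. With $\Gamma=\tau\Xi\tau^{-1}$ we have
$$Be'=(P-BP\Xi)w+(Q-BQ\Gamma)\gamma,\qquad I-F\Xi=-\tau^*(I-G\Gamma)\tau.$$
Take the polar decompositions
$$P-N_P\Xi(I-F\Xi)^{-1}=P'\Delta_P,\qquad Q-N_Q\Gamma(I-G\Gamma)^{-1}=Q'\Delta_Q.$$
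Since $P^*N_P=Q^*N_Q=0$, we have $\Delta_P=I+O(\|N_P\|^2)$ and $\Delta_Q=I+O(\omega^2)$. The new plane and error are represented by $(P',Q',\tau')$ and $\gamma'$, where
$$\tau'=-\Delta_Q(\tau^*)^{-1}\Delta_P^{-1},\qquad\gamma'=\Delta_Q(I-G\Gamma)\gamma,$$
$$q'(\lambda)=q(\lambda)(I-\lambda\Gamma)(I-G\Gamma)^{-1}\Delta_Q^{-1},\qquad\xi'(\lambda)=\xi(\lambda)-q(\lambda)\Gamma\gamma.$$
In particular $\|Q'-Q\|+\omega'\le C\omega$ and $G'=G+O(\omega^2)$.

Now take two steps from an admissible state, and put $S=\Gamma+\Gamma'$. By (3.2), $S=S_0+O(\delta)$. For $0<\lambda\le2\lambda_1$,
$$q''(\lambda)=q(\lambda)L(\lambda),\qquad L(\lambda)=I-(\lambda I-G)S+O(\lambda^2+\omega^2),\tag{3.4}$$
$$\xi''(\lambda)=\xi(\lambda)-q(\lambda)\big(S+O(\lambda+\omega)\big)\gamma,\tag{3.5}$$
$$\tau''=\tau+O(\omega^2+\|N_P\|^2+\|N_P'\|^2).\tag{3.6}$$
Here $L$ is a quadratic polynomial and $\|L(\lambda)-I\|\le1/2$. The formulas involve only bounded products, inverses of uniformly invertible matrices, and square roots of matrices $\ge I$. Hence the new state, the coefficients of $L$ and the matrix taking $\gamma$ to $\gamma''$ are bounded Lipschitz functions of the admissible state, with constant $C$.

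Until the end of the construction, time $n$ counts *double* steps. Every orbit starts with $P=(w_1,w_2)$, $\tau=\tau_0$, $|\gamma|\le1$, and a function $q_0$ that is constant on each $J_k$. Then $q$ remains a polynomial on each $J_k$. As long as the states are admissible, its derivative is at most $C^{n+1}$, and so
$$q\text{ and }\xi\text{ oscillate by at most }\eta_k^2\text{ on }J_k\text{ at times }n\le n_{k+1}.\tag{3.7}$$
Call an orbit *regular up to time $N$* if $\omega\le3\lambda_j$ at all times $n<N$ with $n_j\le n<n_{j+1}$.

**LEMMA 3.2.** *An orbit that is regular up to time $N$ satisfies $\|\tau-\tau_0\|\le\delta/2$ at all times $n\le N$.*

PROOF. By induction, we may assume that the earlier states are admissible. Regularity gives $\sum\omega^2\le C\lambda_1^{1/4}$. In Case A, $N_P=0$ and $P$ is constant.

In Case B, $P'\Delta_P=P+N_P\Upsilon$ at each single step, where $\Upsilon=d^{-1}(I+(\tau^*\tau)^{-1})+O(\delta)$. Therefore $\operatorname{tr}P^*(B-d)P$ increases by
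$$2\operatorname{tr}(N_P^*N_P\Upsilon)+O(\delta^2\|N_P\|^2)\ge d^{-1}\|N_P\|^2.$$
This trace lies in $[-2\delta^2,2\delta^2]$, so $\sum\|N_P\|^2\le4d\delta^2$. In both cases (3.6) gives $\|\tau-\tau_0\|\le C(\lambda_1^{1/4}+\delta^2)\le\delta/2$. $\square$

For a given $k$, write $h=\lambda_k$ and $\eta=\eta_k$. Let $a,b,c$ be the values of $q$, and $\alpha,\beta,\zeta$ those of $\xi$, at $\lambda_k,\lambda_{k+1},\lambda_{k+2}$. Put $r_k=(\sum_{j<k}\int|q|^2d\mu_j)^{1/2}$.

**PROPOSITION 3.3.** *Suppose that $q_0$ vanishes on $J_j$ for $j>k+2$, that the orbit is regular up to time $n_k$, and that at this time*
$$r_k\le h^4,\quad|c-\eta a|\le\eta^{3/2},\quad\sigma^{2/3}\le|a_2|\le\tfrac1{10},\quad|\beta|\le|\alpha|=:m.$$
*Then we have the following:*

(i) *For $n_k\le n\le n_{k+1}$, $\omega\le2h$ and $\max(|\alpha|,|\beta|)\ge m/2$.*

(ii) *At time $n_{k+1}$, $r_{k+1}\le\eta$, $|\beta|\ge4m$ and $|\zeta|\le m$.*

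(iii) *If $|a_2|=\sigma^{2/3}$ at time $n_k$, then $|b_2|\ge1/2$ at time $n_{k+1}$. If $|a_2|=1/10$ at time $n_k$, then $|b_2|\le\sigma^{2/3}/2$ at time $n_{k+1}$.*

PROOF. *Step 1. Only three bands matter.* As long as the states are admissible and $r_k\le h^4$, (3.7) gives
$$a^*a+b^*b+c^*c=I+O(h^8),\qquad G=ha^*a+O(h^4),\qquad\omega\le2h.\tag{3.8}$$
For $\lambda\in J_j$ with $j<k$, (3.4) then yields $\|L(\lambda)\|\le1-\sigma\lambda/2\le1-h$. By induction and Lemma 3.2, the states stay admissible and (3.8) holds until time $n_{k+1}$. At that time $r_k\le\eta/2$.

From (3.4) we get
$$a''=a-h(1-|a|^2)aS+O(h^2|a|),\qquad c''=c+h(ca^*)aS+O(h^2|c|),\tag{3.9}$$
and $b$ obeys the same estimate as $c$. The first relation in (3.8) implies $|a|^2,|b|^2\le1+O(h^8)$. Taking its trace, and multiplying it by $a$ and $a^*$, gives
$$\big|1-|a|^2\big|+\big|1-|b|^2\big|\le|c|^2+O(h^8),\qquad(ba^*)^2+(ca^*)^2=|a|^2(1-|a|^2)+O(h^8).\tag{3.10}$$

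*Step 2. The error is transferred.* Call the first $\lceil h^{-5/4}\rceil$ double steps after $n_k$ the *initial period*. During it, $|c|\le2\eta\exp(Ch^{-1/4})\le h^4$. So $a,b$ are orthonormal up to $O(h^4)$, and they stay within $O(h^{3/4})$ of their values $\bar a,\bar b$ at time $n_k$. The number $\vartheta=\bar bS_0\bar a^*/\bar aS_0\bar a^*$ is $O(1)$, and
$$|\vartheta|=\frac{(1-\sigma)|\bar a_1\bar a_2|}{\sigma\bar a_1^2+\bar a_2^2}+O(h^4)\ge\frac{0.98}{\sigma^{1/3}+0.1}\ge8.$$

Put $m'=\max(|\alpha|,|\beta|,|\zeta|)$. Since $a\gamma=h\alpha$, $b\gamma=\lambda_{k+1}\beta$ and $c\gamma=\lambda_{k+2}\zeta$, (3.8) gives $\gamma=h\alpha a^*+O(h^4m')$. At time $n_k$ we have $|\zeta|\le2\eta|\gamma|/\lambda_{k+2}\le hm'$, so that $m'=m$ then.

Let $\bar m$ be the maximum of $m'$ over $[n_k,n_{k+1}]$. By (3.5),
$$(\alpha'',\beta'',\zeta'')=(\alpha,\beta,\zeta)-h\alpha\,(aSa^*,\,bSa^*,\,cSa^*)+O(h^2|\alpha|+h^4\bar m).\tag{3.11}$$
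In the initial period, $|\alpha''|\le(1-\sigma h/4)|\alpha|+Ch^4\bar m$. Thus the sum of $h|\alpha|$ over this period is at most $Cm+h\bar m$, and $|\alpha|\le Ch^3\bar m$ at its end.

Afterwards $aSa^*\ge0$ gives $|\alpha''|\le(1+Ch^2)|\alpha|+Ch^4\bar m$. Hence $|\alpha|\le h^2\bar m$ until time $n_{k+1}$, and $\alpha,\beta,\zeta$ have total variation $O(h\bar m)$ after the initial period. It follows that $\bar m\le Cm+Ch\bar m$, so $\bar m\le Cm$.

In the initial period, $bSa^*-\vartheta\,aSa^*$ and $cSa^*$ are $O(\delta)$. By (3.11), $\beta-\vartheta\alpha$ and $\zeta$ therefore have total variation $O(\delta m)$ on $[n_k,n_{k+1}]$. Thus $|\zeta|\le m$ and $|\beta-\vartheta\alpha|\ge(|\vartheta|-2)m$ throughout. This proves (i) and the assertions on $\beta,\zeta$ in (ii).

*Step 3. The new band grows.* Put $y=c\bar a^*$. As long as $|c|<\varepsilon$ and $|a-\bar a|\le\varepsilon$, (3.9) gives
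$$c''=c+hy\,\bar aS_0+O(\varepsilon h|c|).$$
If $y\ge\sigma|c|/2$, as is true at time $n_k$, then
$$y''\ge(1+\tfrac34\sigma h)y,\qquad|c''|\le|c|+\tfrac32hy.$$
So the inequality $y\ge\sigma|c|/2$ persists, and $y$ grows geometrically. Consequently $h\sum|c|^2\le C\varepsilon^2$ over this period. By (3.9) and (3.10), $|a-\bar a|\le C\varepsilon^2+Ch^{1/4}<\varepsilon$.

The period must therefore end with $\varepsilon\le|c|\le2\varepsilon$, after at most $Ch^{-1}\log(1/\eta)=Ch^{-3/2}$ double steps. At that moment $ca^*\ge\sigma\varepsilon/4$, and so $1-|a|^2\ge(\sigma\varepsilon/5)^2$ by (3.10).

*Step 4. The bands are exchanged.* By (3.8), the triple just reached is within $O(h^8)$ of a point of $\mathcal V$. Solve (3.1) from that point. Since $d|a|^2/dt\le-2\sigma(1-|a|^2)|a|^2$, there is $T$, depending only on $\sigma$ and $\varepsilon$, with $|a(T)|\le\varepsilon/2$.

The recursion (3.9) is Euler's method for (3.1), with step $h$ and error $O(\delta h)$ per step. After $\lceil T/h\rceil$ further double steps it is within $Ce^{CT}\delta\le\varepsilon/2$ of the solution at time $T$.

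From then on $|a''|\le(1-\sigma h/2)|a|$, and $c$ moves by at most $C\varepsilon^2+Ch^{1/4}\le\varepsilon$ in all. At least $h^{-7/4}/2$ double steps remain. Hence at time $n_{k+1}$ we have $|a|\le\eta/4$ and $|c-c(T)|\le2\varepsilon$. With Step 1 and (3.7), this gives $r_{k+1}\le\eta$.

Finally, (3.8) now gives $|b_2|=|c_1|+O(h^8)$ and $b_2^2=1-c_2^2+O(h^8)$. So (iii) follows from Lemma 3.1. $\square$

**4. Divergence of block steepest descent.** Part (iii) of Proposition 3.3 lets us chain infinitely many transfers by the intermediate value theorem.

**THEOREM 4.1.** *Let $M\subset H_1\oplus H_2$ be a closed linear operator satisfying* (G). *There are linearly independent vectors*
$$f_1,f_2\in\bigcap_{\nu\ge1}\operatorname{Range}B^\nu$$
*such that block steepest descent for $g_1=Mf_1$, $g_2=Mf_2$ has linearly independent gradients at every step, and*
$$\|x_n^1\|_{H_1}\to\infty,\qquad\|x_n^2\|_{H_1}\to\infty.$$

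PROOF. For $t\in[0,\pi/2]$, begin with $q_0$ equal to $a=(\cos t,\sin t)$ on $J_1$, to $b=(-\sin t,\cos t)$ on $J_2$, and to zero elsewhere. The two errors are given by the independent columns $\gamma_\pm=4\lambda_1a^*\pm\lambda_2b^*$. These columns will not be changed. The states do not depend on them, and all statements about $\xi$ refer to both.

We construct, for each $k$, a compact interval $I_k$ and a function $q_0$ that depends continuously on $t\in I_k$ and vanishes on $J_j$ for $j>k+1$. In the notation preceding Proposition 3.3, they will have these properties:

(a) The orbit is regular up to time $n_k$.

(b) At time $n_k$, $r_k\le\lambda_k^4/2$, $|\alpha|\ge2^{k+1}$ and $|\beta|\le|\alpha|/4$.

(c) At time $n_k$, $|a_2|\le\sigma^{2/3}/2$ for one endpoint of $I_k$ and $|a_2|\ge1/2$ for the other.

These hold for $k=1$ with $I_1=[0,\pi/2]$. Assume them for $k$. Let $\Phi$ be the ordered product of the matrices $L(\lambda_{k+2})$ at the times $0,\dots,n_k-1$. Put $v=\eta_ka\Phi^{-1}$, with $a$ taken at time $n_k$, and replace $q_0$ by
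$$(q_0+v\,1_{J_{k+2}})(I+v^*v)^{-1/2}.\tag{4.1}$$
This is again an isometry, it is continuous in $t$, and $|v|\le2^{n_k+1}\eta_k$.

Use the Lipschitz bounds, Lemma 3.2 and (3.3). They show that up to time $n_k$ the new orbit is admissible, and that the state, $\gamma$, $\omega$, and the values of $q,\xi$ on $J_1\cup\dots\cup J_{k+1}$ change by at most $\eta_k^{3/4}$. The product $\Phi$ changes by at most $C^{n_k+1}\eta_k$. Hence the new orbit satisfies $|c-\eta_ka|\le\eta_k^{3/2}$ at time $n_k$.

The new orbit is also regular up to that time. Indeed, for $j<k$, Proposition 3.3 gave $\omega\le2\lambda_j$ on $[n_j,n_{j+1}]$, and all later replacements add at most $\sum_{i>j}\eta_i^{3/4}\le\lambda_j$.

By (c) and continuity, there is a compact interval $I_{k+1}\subset I_k$ on which the new orbit has $\sigma^{2/3}\le|a_2|\le1/10$ at time $n_k$, with the two extreme values attained at its endpoints. Proposition 3.3 applies on $I_{k+1}$, with $m\ge2^k$. It gives (a), (b) and (c) for $k+1$.

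Take $t\in\bigcap I_k$. The isometries (4.1) converge to an isometry $Q_0$ with $|q_0|\le\eta_k^{3/4}$ on $J_{k+2}$. Since $\lambda_{k+2}\ge\lambda_k^{16\kappa^2}$, these values decrease faster than every power of $\lambda_{k+2}$. Thus, with $P_0=(w_1,w_2)$, the vectors
$$f_{1,2}=B^{-1}(P_0\tau_0^{-1}+Q_0)\gamma_\pm$$
are well defined in $W\oplus U$ and belong to every $\operatorname{Range}B^\nu$.

Their orbit is the limit of the orbits constructed above. Its gradients remain independent because $\gamma\mapsto\gamma'$ is invertible. By Proposition 3.3(i), (3.7) and the bounds on the later replacements, both errors have norm at least $2^{k-1}-1$ at all times in $[n_k,n_{k+1}]$.

The errors therefore tend to infinity along the even steps of the method. A single step changes $e$ by at most $C\|Be\|$, which is bounded because $\langle Be,e\rangle$ decreases. So the same holds along the odd steps, and (1.1) completes the proof. $\square$

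REMARK. In Theorem 2.4[I](i) with $A_n\to\infty$, and in Theorem 4.1, the errors never vanish and tend to infinity. All iterates thus stay a fixed distance from the solution. Exact data are admissible at every noise level, so *no stopping rule makes these iterations regularization methods*. In particular, Nemirovskii's theorem [10] does not extend to two right-hand sides for any operator with nonclosed range.

REMARK. The proofs use only that $B$ is bounded, selfadjoint and nonnegative. For bounded $M$ they apply equally with $Y=H_1$ and $B=M^*M$, after scaling. They therefore cover the usual block CGLS and block LSQR iterations in exact arithmetic. Theorem 4.1 also holds in real Hilbert spaces. We have not determined what happens to block steepest descent when the range is not closed and (G) fails.

REMARK. The results concern the methods as defined in §1, without a penalty term and without removal of nearly dependent directions. By Proposition 2.1, block conjugate gradients do converge when the condition numbers $\chi_n$ remain bounded. Theorem 2.4 shows that, without closed range, some such safeguard is needed even when there are no rounding errors and no noise.
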